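# Online Service Migrations under Fluctuating and Fixed Link Overheads

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moving a service toward its clients saves network overhead, but the move has a cost and future traffic is unknown. Tziritas et al. gave a 3.8-competitive algorithm for tree networks in which each link has one fixed overhead that prices both client traffic and migrations. We strengthen this result in two directions. First, we let the overheads seen by client traffic fluctuate arbitrarily, independently of the migration costs, which remain fixed. On trees, a deterministic algorithm with one counter per link is then 3-competitive, which is optimal. In the same model we determine the optimal deterministic ratio of every network: it is $2b-1$, where $b$ is the number of nodes in a largest block (biconnected component). The optimal randomized ratio against an oblivious adversary is 2 on trees, and in general equals that of the hardest block viewed as a metrical task system. Second, for fixed overheads and continuous time, we give a deterministic 3.89-competitive algorithm for every network. It yields ratio $3.89(1+1/D)$ for page migration with page size $D$, which is below the best published general bound of 4 when $D\ge36$.

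**Index Terms**—Online service migrations, page migration, metrical task systems, competitive analysis

## 1 Introduction

A cloud provider can shorten the paths between a service and its clients by moving the service to another datacenter. The move pays off only if the traffic that prompted it persists. An online algorithm has to decide without knowing whether it will.

Tziritas et al. [1] formulated this problem in continuous time. Their main theorem states that their algorithm, NOM, is 3.8-competitive on trees. For general graphs they outline a randomized $O(\log|V|)$ bound through tree embeddings. Both results assume that the overhead of a link never changes, and that the same overhead prices requests and migrations.

This assumption is restrictive. Requests are sensitive to latency, which varies with congestion, whereas a bulk transfer is mainly a matter of bandwidth. We therefore study *fluctuating overheads*, where the adversary chooses the access overhead of every link at every moment, as well as the *fixed overheads* of [1]. Migration costs are constant over time in both models.

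The contributions are the following.

(a) On trees with fluctuating overheads, we give a deterministic 3-competitive algorithm with no additive constant. Its decisions use only counters on the links at the current host (Theorem 1).

(b) For fluctuating overheads, we show that every network is exactly as hard as a metrical task system on its hardest block. Hence the optimal deterministic ratio is $2b-1$, and trees are the only networks with a ratio below 5. The optimal randomized ratio against an oblivious adversary is 2 on trees, and lies between $\Omega(\log b)$ and $O(\log^2 b)$ in general (Theorem 2).

(c) For fixed overheads, we give a deterministic 3.89-competitive algorithm on every network (Theorem 3), and transfer it to discrete page migration at the loss of a factor $1+1/D$ (Corollary 1). We do not claim that 3.89 is optimal.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm for trees, and Section 5 the algorithms for general graphs. Section 6 contains the proofs, and Section 7 concludes.

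## 2 Related Work

With fixed overheads, the problem is the continuous-time form of *page migration*. There, unit requests arrive one at a time, each is served before the page may move, and a move costs $D$ times the distance. On trees, Black and Sleator [2] obtained the optimal deterministic ratio 3. Chrobak et al. [3] obtained the randomized ratio $2+1/(2D)$, which is optimal even on two nodes. Thus the constants 3 and 2 are known for trees with fixed overheads. What is new in (a) and (b) is that they survive arbitrary fluctuation.

On general graphs, the deterministic ratio was reduced from 7 by Awerbuch et al. [4], to 4.086 by Bartal et al. [5], and then to 4 by Bienkowski, Byrka and Mucha [6]. The last bound is proved for $D$ divisible by 4. Matsubayashi [7] proved a lower bound of $3+\Omega(1)$. Westbrook [8] gave a randomized ratio tending to about 2.618 as $D$ grows.

Several works relax the cost model. Bienkowski et al. [9] price requests by latency and migrations by bottleneck bandwidth, and obtain ratio $O(\mu\log n)$ on $n$ nodes, where $\mu$ is the spread of the link capacities. In [10] the nodes move at bounded speed, which changes access and migration costs together. For convex costs on a line, Bansal et al. [11] obtained ratio 2. Albers and Quedenfeld [12] obtained the deterministic ratio 3 and the randomized ratio 2 for convex costs on a discrete path. With fluctuating overheads, access costs need not be convex, even on a path.

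Arbitrary access costs give a *metrical task system* (MTS). On every metric with $n$ points, its optimal deterministic ratio is $2n-1$ [13], and its optimal randomized ratio is $O(\log^2 n)$ [14] and $\Omega(\log n)$ [15]. Applied directly to our problem, the upper bounds depend on $|V|$. Theorem 2 replaces $|V|$ by $b$.

Our methods borrow from several of these papers. Treating a tree one link at a time goes back to [2], [3], [16], and our rule for a single link is the two-state strategy of [13]. Replacing a cost function by a simpler one that agrees with it at the algorithm's position is used in [17]. The work closest to (c) is [5], [6]. From [5] we take phases that end with a minimization, and from [6] the adaptive choice between two phase lengths. Those algorithms stay at one node during a phase. Ours follows a path fitted to the preceding phase, and its stopping rule comes from averaging two lower bounds on the optimum.

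## 3 System Model and Problem Definition

The network is a connected graph $G=(V,E)$ with at least two datacenters. As in [1], services do not interact and their costs add, so we consider one service.

Moving the service across link $e$ costs $m_e>0$. Let $d$ be the resulting shortest-path metric, and let $m_{\min}=\min_e m_e$.

At time $t$, traffic enters at node $u$ at rate $\sigma_u^t\ge0$, and link $e$ has access overhead $w_e^t\ge0$. Let $W^t$ be the shortest-path distance under these overheads. Hosting the service at $x$ incurs cost at rate

$$f_t(x)=\sum_{u\in V}\varphi_u^t(x),\qquad \varphi_u^t(x)=\sigma_u^t\,W^t(u,x). \tag{1}$$

The rates and overheads are step functions, with finitely many steps, on a finite time interval. A *schedule* is a step function $h$ with values in $V$ that starts from a given host. Its cost is $\int f_t(h(t))\,dt$ plus $d(x,y)$ for every migration from $x$ to $y$. *The problem is to choose a schedule of small cost, where $h(t)$ may depend only on the input up to time $t$.*

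We distinguish two models.

- **Fixed overheads.** Here $w_e^t=w_e>0$ and $m_e=MC\cdot w_e$, where $MC$ is the size of the service. This is the cost model of [1].
- **Fluctuating overheads.** The values $w_e^t\ge0$ are arbitrary, may be zero, and are revealed online.

Write $y\preceq_u x$ if $y$ lies on every path from $u$ to $x$, endpoints included. For given $u$ and $x$, these nodes $y$ form a chain under $\preceq_u$. In both models,

$$\varphi_u^t(u)=0,\qquad y\preceq_u x\ \Longrightarrow\ \varphi_u^t(y)\le\varphi_u^t(x). \tag{2}$$

The upper bounds in Theorems 1 and 2 use no other property of $\varphi_u^t$. They therefore also cover direction-dependent latencies, and any nondecreasing penalty on latency that vanishes at zero.

## 4 Link Counter Algorithm

Let $G$ be a tree. The Link Counter algorithm (LC) keeps a counter $x_e\in[0,2m_e]$ for each link $e$, initially zero. With current host $a$, it applies two rules.

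1. For each link $e$ at $a$, increase $x_e$ at rate $g_e=\sum_u\varphi_u^t(a)$, where $u$ ranges over the nodes on the far side of $e$. All other counters stay unchanged.
2. If a link $e$ at $a$ has $x_e=2m_e$, reset $x_e$ to zero and migrate across $e$. Ties are broken arbitrarily.

A link is thus charged the *entire* cost of the traffic that reaches the host through it. Unlike NOM, the algorithm resets a counter only when it crosses that counter's link.

## 5 Algorithms for General Network Graphs

### 5.1 Fluctuating Overheads

A *block* is a maximal 2-connected subgraph or a bridge. Let $b$ be the largest number of nodes in a block, so $b=2$ exactly for trees.

After the links of a block $B$ are deleted, the component of any node $x$ contains exactly one node of $B$. Call it $\pi_B(x)$. The tree structure of the blocks gives three standard facts.

- **(F1)** $d(x,y)=\sum_B d(\pi_B(x),\pi_B(y))$.
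- **(F2)** If $y,z\in B$, then $\pi_{B'}(y)=\pi_{B'}(z)$ for every block $B'\ne B$.
- **(F3)** For $y\ne u$, exactly one block $B$ containing $y$ has $\pi_B(u)\neq y$. Call it $B(u,y)$. Then $\pi_{B(u,y)}(x)=y$ if and only if $y\preceq_u x$.

In the MTS on $(B,d)$, an algorithm repeatedly sees a task $\tau:B\to\mathbb R_{\ge0}$, moves, and pays the distance moved plus the value of $\tau$ at its new node.

We describe randomized algorithms by the distributions of their positions. A change from $p$ to $p'$ is charged the optimal transport cost $\mathrm{EM}(p,p')$ under $d$. Every algorithm pays at least this much in expectation, and optimal couplings attain it.

The Block Composition algorithm (BC) has a parameter $\delta>0$. For each block $B$ it simulates an MTS algorithm $A_B$, started at the projection of the initial host. Let $p_B$ be the current distribution of $A_B$. Let $\nu$ be the distribution of the real host, and $\nu_B$ its image under $\pi_B$.

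Time is cut into *slots*, during which the host does not change. A slot ends when the integral of $\max_x f_t(x)$ over it reaches $\delta m_{\min}$. BC then takes two steps.

**Step 1: form the tasks.** Let $F_u(x)$ be the integral of $\varphi_u^t(x)$ over the slot, and let $F=\sum_uF_u$. Start with $\tau_B=0$ for every $B$.

For every $u$ and every $y\in\operatorname{supp}\nu\setminus\{u\}$, let $y^-$ be the last node of $\operatorname{supp}\nu\cup\{u\}$ that strictly precedes $y$ under $\preceq_u$. Add $F_u(y)-F_u(y^-)$ to $\tau_{B(u,y)}(y)$. This amount is nonnegative by (2).

Give $\tau_B$ to $A_B$, which moves to a distribution $p_B'$.

**Step 2: migrate.** The distributions $p'_B$ need not be the images of any one distribution on $V$. Move to a distribution $\nu'$ that minimizes

$$\mathrm{EM}(\nu,\nu')+\sum_B\mathrm{EM}(\nu'_B,p'_B). \tag{3}$$

Among the minimizers, take one with the smallest second term. If all the $A_B$ are deterministic, minimize over point masses only. BC is then deterministic too.

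### 5.2 Fixed Overheads

Measure time by traffic volume, so that one unit of the clock $s$ corresponds to $MC$ units of traffic. The cost rate $f_s$ is then a convex combination of the functions $d(u,\cdot)$. Consequently,

$$|f_s(x)-f_s(y)|\le d(x,y)\le f_s(x)+f_s(y). \tag{4}$$

The Replay algorithm (RP) works in phases of length $t_1=1.79$ or $t_2=2.296$. The clock restarts in each phase. Define $P_1,Q_1,P_2,Q_2$ by linear interpolation in Table 1.

**Table 1. Parameters of RP (exact values)**

| $s$ | 0 | 1.623 | $t_1=1.79$ | $t_2=2.296$ |
|---|---|---|---|---|
| $P_1$ | 0 | 2.413 | 3.05 | 3.05 |
| $Q_1$ | 0 | 3.25 | 3.25 | 3.25 |
| $P_2$ | 0 | 1.544 | 1.664 | 2.17 |
| $Q_2$ | 0 | 2.2545 | 2.519 | 3.25 |

Let $k$ be the piecewise linear function on $[0,3.25]$ determined by

$$k(0)=1,\qquad k(1.664)=1.126,\qquad k(2.25)=1,\qquad k(3.25)=0.$$

A *plan* is a right-continuous step function $\gamma:[0,3.25]\to V$. Its jump at $\zeta$ has length $d(\gamma(\zeta-),\gamma(\zeta))$. Let $K(\gamma)$ be the sum of the jump lengths, with a jump at $\zeta$ weighted by $k(\zeta)$.

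**Following a plan.** Every phase starts with a plan $\gamma$, and with the service at $\gamma(0)$. The first plan is constant. At time $s$ the service is hosted at $\gamma(Z(s))$, where

$$Z(s)=\begin{cases}P_2(s),& s\le t_1,\\ P_2(s)+0.08,& s>t_1.\end{cases}$$

The hosts at times $t_1$ and $t_2$ are $a_1=\gamma(1.664)$ and $a_2=\gamma(2.25)$. Following the plan until $t_i$ costs at most

$$C_i=\int_0^{t_i}f_s(\gamma(Z(s)))\,ds+\big(\text{total length of the jumps of }\gamma\text{ in }(0,Z(t_i)]\big).$$

**Choosing the next plan.** For $i\in\{1,2\}$, a node $y$ and a plan $\gamma'$, put

$$J_i(y,\gamma')=d(y,\gamma'(0))+K(\gamma')+\int_0^{t_i}f_s(\gamma'(Q_i(s)))\,dQ_i(s),\qquad M_i(y)=\inf_{\gamma'}J_i(y,\gamma').$$

The function $M_i$ is 1-Lipschitz and is known at time $t_i$.

If the $n$th phase ends at $t_i$, RP picks a plan $\gamma'$ with $J_i(a_i,\gamma')\le M_i(a_i)+2^{-n}$. It migrates to $\gamma'(0)$ and uses $\gamma'$ in the next phase. In effect, it replays a path that would have served the recent traffic well.

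**Choosing the phase length.** Define

$$H_1=\int_0^{t_1}f_s(\gamma(P_1(s)))\,dP_1(s)+\int_{3.05}^{3.25}M_1(\gamma(z))\,dz,$$

$$H_2=\int_0^{t_2}f_s(\gamma(Z(s)))\,dP_2(s)+\int_{1.664}^{1.744}M_1(\gamma(z))\,dz+\int_{2.25}^{3.25}M_2(\gamma(z))\,dz.$$

In each $H_i$, the arguments of $\gamma$ together sweep $[0,3.25]$ exactly once, with Lebesgue measure. The *surplus* of stopping at $t_i$ is

$$S_i=K(\gamma)+H_i-C_i-M_i(a_i). \tag{5}$$

The value $S_1$ is known at time $t_1$. If $S_1\ge0$, the phase ends at $t_1$. Otherwise it ends at $t_2$.

## 6 Competitive Analysis

Let OPT denote an optimal offline schedule, and also its cost. An algorithm ALG is *$\rho$-competitive* if $\mathrm{ALG}\le\rho\cdot\mathrm{OPT}+\beta$ on every input, where $\beta$ may depend on the network and its migration costs but not on the input. For a randomized algorithm we use the expected cost on an input fixed in advance, that is, the adversary is oblivious. The *optimal ratio* is the infimum of the achievable $\rho$. No bound on running time is imposed.

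Theorem 1 follows from a potential for each link. For Theorem 2, Lemmas 1–3 reduce a network to its blocks, Lemma 4 gives the converse, and Lemma 5 treats blocks with two nodes. For Theorem 3, Lemma 6 shows that every phase ends with a nonnegative surplus, and Lemmas 7 and 8 compare a phase with OPT.

### 6.1 The Competitive Ratio of LC

**Theorem 1.** *On every tree with fluctuating overheads, $\mathrm{LC}\le3\cdot\mathrm{OPT}$.*

**Proof.** Let $a$ and $o$ be the hosts of LC and OPT. Put $\Phi_e=2x_e$ if they are on the same side of $e$, and $\Phi_e=3m_e-x_e$ otherwise. The sum $\Phi=\sum_e\Phi_e$ is nonnegative and starts at zero. We show that $\mathrm{LC}+\Phi$ grows by at most three times the cost of OPT.

*OPT crosses $e$.* It pays $m_e$, and $\Phi$ changes by at most $|3m_e-3x_e|\le3m_e$.

*LC crosses $e$.* It pays $m_e$, and $x_e$ drops from $2m_e$ to zero. So $\Phi_e$ goes from $4m_e$ to $3m_e$, or from $m_e$ to zero. Either way, $\mathrm{LC}+\Phi$ is unchanged.

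*Traffic is served.* LC pays at rate $\sum g_e$, summed over the links at $a$. A link that separates $a$ from $o$ contributes $g_e-g_e=0$ to the growth of $\mathrm{LC}+\Phi$. Any other link $e$ at $a$ contributes $3g_e$. Each node $u$ beyond such a link has $a\preceq_u o$, so $\varphi_u^t(a)\le\varphi_u^t(o)$ by (2). Different links at $a$ have disjoint far sides. The total growth rate is therefore at most $3f_t(o)$. □

### 6.2 The Optimal Ratio under Fluctuating Overheads

**Lemma 1.** *In every completed slot of BC, $\sum_B\tau_B(\pi_B(x))\le F(x)$ for all $x\in V$, with equality for $x\in\operatorname{supp}\nu$.*

**Proof.** Fix $u$. By (F3), its contribution to the left side is the sum of $F_u(y)-F_u(y^-)$ over the nodes $y\in\operatorname{supp}\nu\setminus\{u\}$ with $y\preceq_u x$.

These nodes form a chain, so the sum telescopes to $F_u(y^*)$. Here $y^*$ is the last node of the chain, or $u$ if the chain is empty. By (2), $F_u(y^*)\le F_u(x)$. If $x\in\operatorname{supp}\nu$, then $y^*=x$. Summing over $u$ proves the lemma. □

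**Lemma 2.** *In every slot, $\nu_B(y)\le p_B(y)$ whenever $y\in B\cap\operatorname{supp}\nu$. Moreover, the total migration cost of BC is at most the total movement cost of the algorithms $A_B$.*

**Proof.** The first claim holds initially. Suppose that after Step 2 some $y\in B$ has $\nu'(y)>0$ and $\nu'_B(y)>p'_B(y)$. An optimal transport from $\nu'_B$ to $p'_B$ then sends positive mass from $y$ to some other node $z\in B$.

Move a sufficiently small mass $\eta>0$ of $\nu'$ from $y$ to $z$. For point masses, take $\eta=1$. By (F2), only the image in $B$ changes. The second term of (3) falls by at least $\eta\,d(y,z)$, and the first rises by at most that amount. This contradicts the choice of $\nu'$.

For the second claim, compare $\nu'$ with $\nu$ in (3) and use the triangle inequality:

$$\mathrm{EM}(\nu,\nu')+\sum_B\mathrm{EM}(\nu'_B,p'_B)\le\sum_B\mathrm{EM}(\nu_B,p_B)+\sum_B\mathrm{EM}(p_B,p'_B).$$

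Sum over the slots. The terms $\sum_B\mathrm{EM}(\nu_B,p_B)$ telescope, and their initial value is zero. □

**Lemma 3.** *If every $A_B$ is $\rho$-competitive, then BC is $(1+\delta)^2\rho$-competitive.*

**Proof.** By Lemma 1, each $\tau_B$ takes values in $[0,\delta m_{\min}]$, so it is $\delta$-Lipschitz. It also vanishes outside $\operatorname{supp}\nu$. By Lemmas 1 and 2, the expected access cost of a completed slot is

$$\langle F,\nu\rangle=\sum_B\langle\tau_B,\nu_B\rangle\le\sum_B\langle\tau_B,p_B\rangle\le\sum_B\big(\langle\tau_B,p'_B\rangle+\delta\,\mathrm{EM}(p_B,p'_B)\big).$$

Adding the migrations and the last, unfinished slot gives

$$\mathrm{BC}\le(1+\delta)\sum_B\mathrm{cost}(A_B)+\delta m_{\min}.$$

The tasks depend on the input and on the distributions, but not on any random outcome. Hence the guarantees of the $A_B$ apply. It remains to show that their offline optima sum to at most $(1+\delta)\mathrm{OPT}$.

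For each slot, let $x$ be the host of OPT at its start, and serve $\tau_B$ at $\pi_B(x)$. By (F1), the movement summed over all blocks is at most the migration cost of OPT. By Lemma 1, the tasks of the slot cost at most $F(x)$ in total.

If OPT stays at $x$ during the slot, it pays $F(x)$ itself. Otherwise $F(x)\le\delta m_{\min}$ is at most $\delta$ times its migration cost in the slot. □

**Lemma 4.** *If $G$ has a $\rho$-competitive algorithm for fluctuating overheads, then for every block $B$ and every $\delta>0$, the MTS on $B$ has a $(1+\delta)\rho$-competitive algorithm. The reduction preserves determinism.*

**Proof.** For $y\in B$, let $I_y$ be the following setting of the input. Traffic enters at unit rate at one node of $B\setminus\{y\}$. The links of $B$ at $y$ have overhead 1, and all other links have overhead 0. Since $B-y$ is connected, the cost rate at $x$ is 1 if $\pi_B(x)=y$, and 0 otherwise.

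Given a nonzero task $\tau$, choose an integer $N\ge\max\tau/(\delta m_{\min})$. Feed the network algorithm $N$ rounds, each of which presents $I_y$ for time $\tau(y)/N$ for every $y\in B$. Among the projections to $B$ of the hosts it uses in these rounds, let $y^*$ minimize $\tau$. Serve the task at $y^*$.

The successive nodes $y^*$ form a subsequence of the projected schedule. By (F1), moving between them costs no more than the migrations of the network algorithm.

In a round with no migration, the network algorithm pays at least $\tau(y^*)/N$ for access. In any other round, $\tau(y^*)/N\le\delta m_{\min}$ is at most $\delta$ times its migration cost. So the MTS algorithm pays at most $1+\delta$ times as much as the network algorithm, for every outcome of the random choices.

Finally, every offline MTS schedule is a network schedule of the same cost, apart from one initial move. The constructed input does not depend on the random choices. □

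The next fact is known. We include a proof for completeness.

**Lemma 5.** *The optimal randomized ratio of an MTS on two nodes is 2.*

**Proof.** Scale the distance to 1. A cost common to both nodes is paid by every algorithm, so assume that a task charges $\eta$ to one node and 0 to the other. Move probability $\Delta$ away from the charged node, where $\Delta$ is the smaller of $\eta/2$ and the probability at that node.

Let $x$ be the probability of not being at the node of OPT, and use the potential $x+x^2$. A move of OPT changes it by $|2-4x|\le2$. For the task there are two cases.

- If OPT is at the uncharged node, then $x'=x-\Delta$. The cost is $\Delta+\eta x'=\Delta+2\Delta x'$, which is at most the drop in potential.
- Otherwise OPT pays $\eta$ and $x'=x+\Delta$. The cost plus the rise in potential is at most $2\Delta+\eta(1-x')+2\Delta x'\le2\eta$.

Conversely, a $\rho$-competitive MTS algorithm gives a $\rho(1+1/D)$-competitive algorithm for page migration on two nodes. Indeed, serving before moving adds at most $1/D$ times the movement cost, and cannot lower the optimum. The lower bound $2+1/(2D)$ of [3] holds for every $D$, so $\rho\ge2$. □

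**Theorem 2.** *Consider any connected network with any positive migration costs, under fluctuating overheads. Its optimal ratio equals the largest optimal MTS ratio of its blocks, both for deterministic and for randomized algorithms. In particular:*

*(a) the optimal deterministic ratio is $2b-1$;*

*(b) the optimal randomized ratio is 2 on trees, and is $\Omega(\log b)$ and $O(\log^2b)$ in general.*

**Proof.** Let $\delta\to0$ in Lemmas 3 and 4 to obtain the equality. Part (a) follows from [13], and part (b) from Lemma 5 and [14], [15], as stated in Section 2. □

Taking $b=2$ shows that LC is optimal on every tree.

### 6.3 The Competitive Ratio of RP

Fix a phase with plan $\gamma$.

**Lemma 6.** *If the phase reaches $t_2$, then $S_1+10S_2\ge0$. Hence a phase that ends at $t_i$ has $S_i\ge0$.*

**Proof.** By Table 1, $dP_1+10\,dP_2=11\,ds$ on $[0,t_1]$, and $dP_2=ds$ on $[t_1,t_2]$. Also $0.2+10\cdot0.08=1$. Let $\ell(z)$ be the total length of the jumps of $\gamma$ in $(0,z]$. Substituting in (5) gives

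$$\begin{aligned}
S_1+10S_2={}&11K(\gamma)-\ell(1.664)-10\,\ell(2.25)\\
&+\int_0^{t_1}\big[f_s(\gamma(P_1(s)))-f_s(\gamma(P_2(s)))\big]\,dP_1(s)\\
&+\int_{3.05}^{3.25}\big[M_1(\gamma(z))-M_1(\gamma(1.664))\big]\,dz\\
&+10\int_{1.664}^{1.744}\big[M_1(\gamma(z))-M_1(\gamma(1.664))\big]\,dz\\
&+10\int_{2.25}^{3.25}\big[M_2(\gamma(z))-M_2(\gamma(2.25))\big]\,dz.
\end{aligned}$$

Each bracket is the difference of a 1-Lipschitz function at $\gamma(z)$ and $\gamma(z')$ for some $z'\le z$. It is therefore at least $-(\ell(z)-\ell(z'))$.

After this replacement, a jump of $\gamma$ at $\zeta$ has coefficient $11k(\zeta)-\chi(\zeta)$, where

$$\chi(\zeta)=\begin{cases}
11+P_1(P_2^{-1}(\zeta))-\zeta,&0<\zeta\le1.664,\\
10+(3.25-\zeta)+10\max\{1.744-\zeta,0\},&1.664<\zeta\le2.25,\\
11\,(3.25-\zeta),&2.25<\zeta\le3.25.
\end{cases}$$

The constants 11 and 10 in the first two cases come from the two $\ell$ terms. The first two integrals together contribute $P_1(P_2^{-1}(\zeta))-\zeta$ for $\zeta\le1.664$, and $3.25-\zeta$ for larger $\zeta$. The remaining terms come from the last two integrals.

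Both $\chi$ and $11k$ are continuous, and linear between the following points.

| $\zeta$ | 0 | 1.544 | 1.664 | 1.744 | 2.25 | 3.25 |
|---|---|---|---|---|---|---|
| $\chi$ | 11 | 11.869 | 12.386 | 11.506 | 11 | 0 |
| $11k$ | 11 | $>12.28$ | 12.386 | $>12.19$ | 11 | 0 |

Thus $\chi\le11k$, which proves the inequality. A phase continues to $t_2$ only if $S_1<0$, and then $S_2>0$. □

Let $o(s)$ be the host of OPT at time $s$ of the phase. Migrations made while the volume clock stands still can be merged at no extra cost, so we take $o$ to be right-continuous. Put $\Delta_s=d(o(s-),o(s))$.

For a phase that ends at $t_i$, define

$$\mathrm{OPT}_i=\int_0^{t_i}f_s(o(s))\,ds+\sum_{0<s\le t_i}\Delta_s,\qquad
\Lambda_i=\int_0^{t_i}f_s(o(s))\,dQ_i(s)+\sum_{0<s\le t_i}Q_i(s)\Delta_s.$$

The potential is

$$\Phi(\gamma,x)=K(\gamma)+\int_0^{3.25}d(\gamma(z),x)\,dz.$$

**Lemma 7.** *Every plan $\gamma'$ satisfies $d(a_i,\gamma'(0))+\Phi(\gamma',o(t_i))\le J_i(a_i,\gamma')+\Lambda_i$.*

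**Proof.** By (4) and the triangle inequality,

$$d(\gamma'(Q_i(s)),o(t_i))\le f_s(\gamma'(Q_i(s)))+f_s(o(s))+\sum_{s<r\le t_i}\Delta_r.$$

Integrate against $dQ_i(s)$. The left side becomes $\int_0^{3.25}d(\gamma'(z),o(t_i))\,dz$, and $\Delta_r$ receives weight $Q_i(r)$. Now add $d(a_i,\gamma'(0))+K(\gamma')$ to both sides. □

**Lemma 8.** *For a phase that ends at $t_i$,*

$$K(\gamma)+H_i+\Lambda_i\le\Phi(\gamma,o(0))+3.89\,\mathrm{OPT}_i.$$

**Proof.** For every node $y$, inequality (4) gives

$$f_s(y)\le d(y,o(0))+f_s(o(s))+\sum_{0<r\le s}\Delta_r. \tag{6}$$

For $j\le i$, define a plan by $\gamma'(Q_j(s))=o(s)$ on the interval where $Q_j$ is strictly increasing. This plan shows that

$$M_j(y)\le d(y,o(0))+\int_0^{t_j}f_s(o(s))\,dQ_j(s)+\sum_{0<s\le t_j}k(Q_j(s))\Delta_s. \tag{7}$$

Apply (6) and (7) to the integrands of $H_i$. The arguments of $\gamma$ sweep $[0,3.25]$ once, so the terms $d(y,o(0))$ add up to $\Phi(\gamma,o(0))-K(\gamma)$. It remains to show that, after $\Lambda_i$ is added, the coefficients of $f_s(o(s))\,ds$ and of $\Delta_s$ are at most 3.89.

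*Access cost.* The measure multiplying $f_s(o(s))$ is $dP_1+1.2\,dQ_1$ for $i=1$, and $dP_2+0.08\,dQ_1+2\,dQ_2$ for $i=2$. Both have constant density on each interval of Table 1. Their masses on these intervals are as follows.

| Interval | $i=1$ | $i=2$ | $3.89\times$ length |
|---|---|---|---|
| $[0,1.623]$ | 6.313 | 6.313 | 6.31347 |
| $[1.623,t_1]$ | 0.637 | 0.649 | 0.64963 |
| $[t_1,t_2]$ | not used | 1.968 | 1.96834 |

So both densities are at most 3.89.

*Migration cost.* The coefficient of $\Delta_s$ is $L_i(s)$, where

$$\begin{aligned}
L_1&=3.05-P_1+Q_1+0.2\,k(Q_1),\\
L_2&=2.17-P_2+Q_2+0.08\,k(Q_1)+k(Q_2).
\end{aligned}$$

For $s\ge1.623$ we have $Q_1=3.25$, $k(Q_1)=0$ and $Q_2+k(Q_2)=3.25$. Both coefficients are therefore nonincreasing there.

For $s=1.623\,\theta$ with $0\le\theta\le1$,

$$\begin{aligned}
L_1&=3.05+0.837\,\theta+0.2\,k(3.25\,\theta),\\
L_2&=2.17+0.7105\,\theta+0.08\,k(3.25\,\theta)+k(2.2545\,\theta).
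\end{aligned}$$

These functions are piecewise linear. Their values at the endpoints and at all breakpoints, rounded upward, are as follows.

| $\theta$ | 0 | $\frac{1.664}{3.25}$ | $\frac{2.25}{3.25}$ | $\frac{1.664}{2.2545}$ | $\frac{2.25}{2.2545}$ | 1 |
|---|---|---|---|---|---|---|
| $L_1$ | 3.25 | 3.704 | 3.830 | 3.839 | 3.887 | 3.887 |
| $L_2$ | 3.25 | 3.712 | 3.861 | 3.889 | 3.880 | 3.876 |

All are below 3.89. □

**Theorem 3.** *With fixed overheads, the deterministic algorithm RP is 3.89-competitive on every network.*

**Proof.** Let the $n$th phase end at $t_i$ with the new plan $\gamma'$. Its cost is at most $C_i+d(a_i,\gamma'(0))$. Applying Lemma 7, definition (5), and then Lemmas 6 and 8, we obtain

$$\begin{aligned}
C_i+d(a_i,\gamma'(0))+\Phi(\gamma',o(t_i))&\le C_i+M_i(a_i)+\Lambda_i+2^{-n}\\
&=K(\gamma)+H_i+\Lambda_i-S_i+2^{-n}\\
&\le\Phi(\gamma,o(0))+3.89\,\mathrm{OPT}_i+2^{-n}.
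\end{aligned}$$

The potentials telescope over the completed phases. The first plan is constant, so the initial potential is at most $3.25\,d_{\max}$, where $d_{\max}$ is the diameter of $d$.

In the last, unfinished phase, the access cost is at most $2.296\,d_{\max}$. Since $k\ge1$ on $[0,2.25]$, its migrations cost at most $K(\gamma)$, which is covered by the potential at its start. Altogether,

$$\mathrm{RP}\le3.89\,\mathrm{OPT}+6\,d_{\max}+1.\qquad\square$$

**Corollary 1.** *Page migration with page size $D$ has a deterministic $3.89(1+1/D)$-competitive algorithm on every finite metric. This ratio is below 4 for every $D\ge36$.*

**Proof.** Run RP with $MC=D$, presenting each request at unit rate for one unit of time. Serve the request from the host that RP has at the start of that unit. Then move the page to the host that RP has at its end.

The page moves no more than RP does. The cost of serving a request exceeds the access cost of RP in that unit by at most $1/D$ times the migration cost of RP in the unit. The total cost is thus at most $(1+1/D)\,\mathrm{RP}$.

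Every offline page migration schedule is also a continuous-time schedule of the same cost, so Theorem 3 gives the claim. □

## 7 Conclusions and Future Directions

On trees, link overheads need not be stable or related to migration costs: the optimal ratios under arbitrary fluctuation are 3 for deterministic and 2 for randomized algorithms. On other networks, the difficulty of fluctuating overheads is determined by the blocks. With fixed overheads, the deterministic ratio 3.89 is attainable on every network.

Two questions remain. (a) The optimal deterministic ratio for fixed overheads on general graphs is not determined here. In particular, we do not know whether the constant 3.8 of [1] is attainable on all of them. (b) The lower bound of Lemma 4 uses overheads that drop to zero. It would be useful to know the exact ratio when overheads stay within a given factor of their nominal values.
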